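\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:path} Restated}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tphi}{\tilde\phi}
\newcommand{\Stop}{\mathsf{stop}}
\DeclareMathOperator{\er}{Er}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\nxt}{next}
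\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\md}{mid}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\CS}{CS}

\title{A Tight Tradeoff Between Samples and Weak-Learner Calls\\ in Replicable Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how the sample complexity of black-box replicable boosting depends on the number of calls to the weak learner. Suppose the weak learner has advantage $\gamma$ and uses $m$ samples, with $m$ large. With $\gamma^{-L}$ calls, the optimal sample complexity is $m\gamma^{-2-\Theta(1/L^2)}$. In particular, no replicable booster that makes $\mathrm{poly}(1/\gamma)$ calls is sample optimal. Our bounds also match in the error and the replicability parameter, up to logarithmic factors. The lower bound combines a weak learner that watermarks its hypotheses with a new inequality for Fisher information.
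\end{abstract}

\section{Introduction}
An experiment is convincing when a second team, working with its own data, arrives at the same result. \citet{ILPS} turned this requirement into a property of learning algorithms.

\begin{definition}[Replicability \citep{ILPS}]
A randomized algorithm $\cA$ taking $n$ samples is $\rho$-replicable if $\p[\cA(S_1;r)=\cA(S_2;r)]\ge 1-\rho$ for every distribution $\cD$. Here $S_1,S_2\sim\cD^n$ are independent, and the random seed $r$ is common to both runs.
\end{definition}

We study this property for weak-to-strong learning. Let $f:\cX\to\{-1,1\}$ be the target and write $\er_\cD(h)=\p_{x\sim\cD}[h(x)\ne f(x)]$. An \emph{$(m,\gamma)$-weak learner} $\cW$ maps $m$ labelled examples and a seed to a finite description of a hypothesis. We require that $\cW$ is $0.01$-replicable, and that for every $\cD$ its hypothesis has error at most $1/2-\gamma$ with probability at least $0.99$.

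Boosting \citep{Schapire,FS} turns a weak learner into an accurate one by calling it on reweighted data and aggregating the answers. It has two costs: the number of samples, and the number of calls, each of which is a full training run. We measure them in the following model.

\begin{definition}[Booster]\label{def:booster}
A \emph{booster} knows $m,\gamma,\eps,\rho$ and has $n$ examples from $\cD$, which it refers to by index and whose labels it sees. It may call $\cW$ with any seed on any sequence of $m$ of its examples, repetitions allowed. It then sees the description of the returned hypothesis and its values on all $n$ examples. After at most $Q$ adaptive calls it outputs a function $H(x)=G(h_1(x),h_2(x),\dots)$, where $h_1,h_2,\dots$ are the returned hypotheses and $G$ is a rule of its choice. Computation is free. It is an \emph{$(\eps,\rho)$-booster} if, for every domain, target, $(m,\gamma)$-weak learner and $\cD$, it is $\rho$-replicable and has $\er_\cD(H)\le\eps$ with probability at least $1-\rho$.
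\end{definition}

The first replicable booster is due to \citet{ILPS}. \citet{LMS} improved it with their algorithm \textsc{rMetaBoost}, which needs a $\widetilde\Theta(\rho\gamma^2)$-replicable weak learner. Lowering the replicability parameter has a quadratic cost, so in our terms \textsc{rMetaBoost} uses $\tO(m/(\rho^2\eps\gamma^6))$ samples and $\tO(1/(\rho^2\gamma^6))$ calls. How far can the exponent of $1/\gamma$ in the sample complexity be lowered?

\subsection{Our contribution}
Our main contribution is a lower bound showing that the answer depends on the number of calls.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds for $\gamma\le c$, $\eps\le1/4$, $\rho\le1/150$ and integers $Q\ge\max(\gamma^{-2},\rho^{-1})$ and $m\ge Q^{40}$. Every $(\eps,\rho)$-booster that makes at most $Q$ calls uses
\[
n\ \ge\ c\,\frac{m}{\rho^2\eps\gamma^2}\,\exp\left(c\,\frac{\ln^3(1/\gamma)}{\ln^2Q}\right)
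\]
samples. For $Q=\gamma^{-L}$ this is $cm/(\rho^2\eps\gamma^{2+c/L^2})$.
\end{theorem}

We complement it with an algorithm. We assume $m\ge\gamma^{-2}$, the cost of testing one weak hypothesis, and $\tO$ hides factors polylogarithmic in $1/\gamma$, $1/\eps$ and $1/\rho$.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C$ such that for all $\eps,\rho,\gamma\in(0,1/2)$, $m\ge\gamma^{-2}$ and $L\ge2$ there is an $(\eps,\rho)$-booster that makes $\tO(\gamma^{-CL}\rho^{-4})$ calls and has sample complexity
\[
\tO\left(\frac{m}{\rho^2\eps\gamma^{2+C/L^2}}\right).
\]
\end{theorem}

Thus polynomially many calls bring the exponent from $6$ to any number above $2$, but never to $2$. Taking $L^2=\ln(1/\gamma)/\ln\ln(1/\gamma)$ in Theorem~\ref{thm:upper} and comparing with Theorem~\ref{thm:lower} gives the price of the last step.

\begin{corollary}
Fix $\eps\le1/4$ and $\rho\le1/150$, and consider boosters whose number of calls is bounded by a function of $\gamma$. To reach sample complexity $\tO(m/\gamma^2)$ for all $m\ge\gamma^{-2}$, it is necessary and sufficient to make
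\[
\exp\Big(\Theta\Big(\ln^{3/2}(1/\gamma)\big/\sqrt{\ln\ln(1/\gamma)}\Big)\Big)
\]
calls.
\end{corollary}

Theorem~\ref{thm:lower} uses no hardness assumption. It does rely on the black-box model, and on $m$ being polynomially larger than $Q$. This covers the replicable boosters above, whose number of calls does not depend on $m$. We leave open what is possible with $\mathrm{poly}(m)$ calls. In Theorem~\ref{thm:upper} we do not bound the length of the seed.

Our second contribution is the lower bound behind Theorem~\ref{thm:lower}. It concerns a chain of $T$ adaptively chosen estimation problems, which we call the \emph{path game}. Let $\T=\mathbb{R}/\mathbb{Z}$. Consider the tree whose nodes are the sequences $(a_1,\dots,a_t)$ with $0\le t\le T$ and $a_i\in\{-1,1\}^d$. An input $y$ assigns a vector $y_v\in\T^d$ to every inner node $v$. A leaf $(a_1,\dots,a_T)$ is \emph{legal} for $y$ if
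\[
a_{t,j}\cos(2\pi y_{v,j})\ge-1/\sqrt2\qquad\text{for all }t\le T,\ j\le d,\text{ where }v=(a_1,\dots,a_{t-1}).
\]
So each step guesses the signs of $d$ cosines, and must be right about those that are far from zero. Draw an input $\theta$ uniformly, and obtain $y$ and $y'$ from $\theta$ by adding independent $N(0,\sigma^2)$ noise to every coordinate. A \emph{player} is an algorithm that adaptively reads vectors $y_v$ and outputs a leaf. It is run on $y$ and on $y'$, with both shared and private randomness. It \emph{wins} if both runs output the same leaf and this leaf is legal for both inputs.

\newcommand{\pathstatement}{There is a constant $c>0$ such that the following holds for $d\ge1$, $Q\ge T\ge1/c$ and $\rho\le1/50$. If a player reads at most $Q$ vectors and wins with probability at least $1-\rho$, then
\[
\frac1{\sigma^2}\ \ge\ c\,\frac{dT}{\rho^2}\,\exp\left(c\,\frac{\ln^3T}{\ln^2Q}\right).
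\]}
\begin{theorem}[Path game]\label{thm:path}
\pathstatement
\end{theorem}

Here $1/\sigma^2$ plays the role of the sample size. The player may look ahead, backtrack and explore many branches before it commits to anything.

\subsection{Related work}
\citet{Bun} asked how the sample complexity of replicable algorithms behaves under composition. \citet{Comp} showed that $k$ non-adaptive problems cost a factor $\tO(k)$, by composing perfectly generalizing algorithms and applying correlated sampling to the joint output. Their composition of perfectly generalizing algorithms also holds adaptively. This suggests the overhead $\gamma^{-2}$ for boosting, if one is willing to enumerate all possible sequences of weak hypotheses. They also prove an $\Omega(k^2)$ lower bound for an adaptive game in which each answer is final before the next problem is revealed. A booster has no such restriction, and Theorem~\ref{thm:upper} goes below that bound. \citet{Hopkins} relate replicability to isoperimetry. For finite classes, \citet{LMPS} and \citet{Zhang} prove lower bounds for replicable realizable learning, and the latter obtains the tight rate. Those bounds do not depend on the number of oracle calls.

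Without replicability, \citet{Freund} showed that $\Omega(\gamma^{-2})$ calls are necessary, and \citet{KL} and \citet{LWY} trade calls against parallel rounds. Like \citet{LWY}, we use a sequence of slightly biased copies of the label. \citet{Blanc} prove a sample overhead of $\widetilde\Omega(\gamma^{-2})$ for weak learners that work only on smooth distributions. Our hard weak learner works on all distributions. A replicable weak learner that treats heavy points separately was used for a different lower bound by \citet{Massart}.

We borrow several tools. Our watermarks are a fingerprinting code \citep{Tardos} with a Beta prior \citep{SU}. The sine profile in our algorithm comes from the spherical cubes of \citet{KORW}. The idea of following the range of a sequence up a tree of intervals is taken from the lower bound of \citet{BDL} for private continual counting. In their setting the losses at different scales add. In ours they multiply, which requires a different argument.

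\subsection{High-Level Ideas}
Boosting runs for $T\approx\gamma^{-2}$ rounds. With $n$ samples, one round can be randomized so that its output distributions in two runs have squared Hellinger distance about $m/n$. These distances add up, so $n\approx Tm$ samples let the two runs agree on an entire history of weak hypotheses by correlated sampling. However, there are exponentially many histories to list. Our algorithm keeps a weighted list of histories and thins it to about $e^L$ entries at each of the $\log_2T$ time scales. Each thinning multiplies the squared distance by $1+O(1/L^2)$. This gives $T^{O(L)}$ calls and a loss of $T^{O(1/L^2)}$ in samples.

For the lower bound, the first difficulty is that a booster need not follow any history. It can collect many weak hypotheses and average them, so that its next query no longer shows which ones it saw. Our weak learner prevents this. Its hypotheses come in levels, and all hypotheses of a level are watermarked copies of one weak predictor. Whenever the booster builds a sample on which that predictor is useless, the sample exposes a copy the booster has seen. The weak learner then solves an estimation problem attached to this copy and returns the successor determined by the solution. An accurate booster must reach level $\Omega(\gamma^{-2})$, and a replicable one must get there along the same chain in both runs. Hence it wins the path game.

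The second difficulty is the path game itself. We reveal the output leaf and the input one depth at a time, and follow the logarithm of the density of what has been revealed. If the player makes $Q$ reads, this process stays in a window of width $O(\ln Q)$. If the player wins, the density is close to one with small Fisher information. We show that these properties conflict. The log-density would like to spread out like a random walk, so later steps must react to earlier ones to keep it in the window. At every time scale, this reaction costs a fixed fraction of the Fisher information accumulated so far.

\section{Our Lower Bound}\label{sec:lower}
In this section we derive Theorem~\ref{thm:lower} from Theorem~\ref{thm:path}, which is proved in Section~\ref{sec:path}. Here and in Section~\ref{sec:upper} we use the following standard fact.

\begin{lemma}[Correlated sampling, see \citealp{AS}]\label{lem:cs}
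Let $(E_\ell)$ be independent standard exponential variables indexed by a countable set. For a distribution $p$ on this set, let $\CS(p)$ be the $\ell$ minimizing $E_\ell/p(\ell)$. Then $\CS(p)\sim p$ and $\p[\CS(p)\ne\CS(q)]\le2\TV(p,q)$ for all $p,q$.
\end{lemma}

Put $\beta=10\gamma$, $\eta=m^{-1/8}$, $m'=\lfloor m/5\rfloor$ and $d=\lfloor10^{-7}m\rfloor$. Throughout the section $\gamma$ is sufficiently small, and $o(1)$ refers to $\gamma\to0$, uniformly in the other parameters.

\paragraph{The domain.}
A \emph{name} is either the root $\circ$, of level $0$, or a pair $u=(t,i)\in[Q]\times[Q^4]$, of level $|u|=t$. Names are ordered lexicographically, with the root first. A point $x\in\cX$ is an arbitrary list of values
\[
\id(x)\in\{0,1,2,\dots\},\quad f(x)\in\{-1,1\},\quad g_t(x)\in[-1,1],\quad h_u(x)\in\{-1,1\},\quad b_u(x)\in[-1,1]^d
\]
for $t\in[Q]$ and all names $u$, except that $h_\circ\equiv1$. The target is the coordinate $f$. For a finite set $B$ of ids, let $h_{B,u}(x)$ equal $f(x)$ if $\id(x)\in B$ and $h_u(x)$ otherwise. Its description is the pair $(B,u)$.

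\paragraph{The distributions.}
Let $\theta$ assign a vector $\theta_u\in\T^d$ to every name. With probability $1-4\eps$, a draw from $\cD_\theta$ is a fixed \emph{dummy} point with id $0$. Otherwise it is a \emph{main} point, generated by the following independent choices.
\begin{itemize}
\item The id is uniform in $[100Qm]$, and $f$ is a uniform sign.
\item For each $t$, choose $g_t$ so that $(1+fg_t)/2\sim\mathrm{Beta}(1+\beta,1-\beta)$.
\item For each $u\ne\circ$, let $h_u$ be a sign with mean $g_{|u|}$.
\item For each $u$, let $b_u=\cos(2\pi(\theta_u+\zeta_u))$ coordinatewise, where $\zeta_u\sim N(0,10^{-4}I_d)$.
\end{itemize}

\paragraph{The weak learner.}
For $z\in[-1,1]^d$ put $\vartheta_j=\frac\pi2\min(1,(z_j+\frac12)_+)$. Let $\textsc{Round}(z)$ be the result of applying $\CS$ to the product distribution on $\{-1,1\}^d$ with $\p[a_j=1]=\sin^2\vartheta_j$. For every seed the output satisfies $a_jz_j>-1/2$. The Hellinger affinity of two such distributions is $\prod_j\cos(\vartheta_j-\vartheta'_j)$, so their total variation distance is at most $\|\vartheta-\vartheta'\|_2$. Hence
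\begin{equation}\label{eq:round}
\p[\textsc{Round}(z)\ne\textsc{Round}(z')]\le\pi\|z-z'\|_2 .
\end{equation}
The weak learner is Algorithm~\ref{alg:hard}. It depends on a table $\nxt$ that maps each name $u$ of level less than $Q$ and each $a\in\{-1,1\}^d$ to a name of level $|u|+1$. It does not depend on $\theta$. We write $\E_{S'}$ for the average over $S'$.

\begin{algorithm}[ht]
\caption{\textsc{HardLearner}$(S)$}\label{alg:hard}
\begin{algorithmic}[1]
\REQUIRE $m$ examples $S$. The seed consists of the randomness of \textsc{Round} and uniform thresholds $\tau_1\in[\eta,2\eta]$, $\tau_2\in[\frac15,\frac14]$, $\tau_3\in[\frac{\beta}{4Q},\frac{\beta}{2Q}]$, $\tau_4\in[\frac\beta4,\frac\beta2]$.
\STATE $B\gets$ the ids whose frequency in $S$ exceeds $\tau_1$
\STATE \textbf{if} at most a $\tau_2$ fraction of $S$ has id outside $B$ \textbf{then return} $h_{B,\circ}$\label{l:heavy}
\STATE $S'\gets$ the first $m'$ examples with id outside $B$
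\STATE $u\gets$ the last name $u\ne\circ$ with $\score(u):=\E_{S'}[f\cdot(g_{|u|}-h_u)]>\tau_3$, or $\circ$ if there is none\label{l:trace}
\STATE \textbf{if} $|u|=Q$ \textbf{then return} $f$
\STATE $a\gets\textsc{Round}(\E_{S'}[b_u])$ and $u'\gets\nxt(u,a)$
\STATE \textbf{if} $\E_{S'}[fh_{u'}]>\tau_4$ \textbf{then return} $h_{B,u'}$ \textbf{else return} $f$\label{l:last}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \textsc{HardLearner}}
Fix an $(\eps,\rho)$-booster with $n$ samples and at most $Q$ calls. The analysis has four parts.
\begin{enumerate}
\item Validity: \textsc{HardLearner} is a weak learner on every distribution.
\item Tracing: the booster only obtains successors of names it already holds.
\item Depth: an accurate output depends on a name of high level.
\item Simulation: the booster yields a player for the path game.
\end{enumerate}

\begin{lemma}[Validity]\label{lem:valid}
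For every table $\nxt$, \textsc{HardLearner} is an $(m,\gamma)$-weak learner.
\end{lemma}
\begin{proof}
Fix any distribution $\cD$ on $\cX$ and put $\xi=m^{-1/3}$. We show that with probability at least $0.996$ the output is a hypothesis that depends only on $\cD$ and the seed and has error at most $1/2-\gamma$. This gives both requirements.

By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-o(1)$ the frequency of every id is within $\xi$ of its probability. At most $2/\eta$ ids have probability at least $\eta/2$. So $\tau_1$ is within $\xi$ of the probability of some id with probability at most $4\xi/\eta^2=o(1)$. Outside these events $B$ equals $B^*=\{i:\cD(\id=i)>\tau_1\}$, and we may analyze the algorithm with $B^*$ in place of $B$.

By Hoeffding's inequality and the randomness of $\tau_2$, with probability $1-o(1)$ line~\ref{l:heavy} returns exactly when $\cD(\id\notin B^*)\le\tau_2$. In that case the error is at most $1/4$. Otherwise $S'$ is an i.i.d.\ sample from $\cD'$, the distribution $\cD$ conditioned on $\id\notin B^*$. There are $2Q^5$ averages that lines~\ref{l:trace} and~\ref{l:last} could use. With probability $1-o(1)$ they are all within $\xi$ of their means under $\cD'$. The probability that $\tau_3$ or $\tau_4$ is within $\xi$ of one of these means is $O(Q^6\xi/\beta)=o(1)$. Outside these events, all comparisons have the same outcome as with $\cD'$ in place of $S'$. In particular $u$ equals a name $u^*$ determined by $\cD$, $\tau_1$ and $\tau_3$. By \eqref{eq:round},
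\[
\p\big[\textsc{Round}(\E_{S'}b_{u^*})\ne\textsc{Round}(\E_{\cD'}b_{u^*})\big]\le\pi\sqrt{d/m'}\le0.003 .
\]
Outside this event too, the output is determined by $\cD$ and the seed. It is either $f$, or some $h_{B^*,u'}$ with $\E_{\cD'}[fh_{u'}]>\beta/4$. The latter is correct on all ids in $B^*$, so its correlation with $f$ under $\cD$ is at least $\beta/4\ge2\gamma$.
\end{proof}

Say that a name $u$ is \emph{held} if it is the root or some hypothesis $h_{B,u}$ has been returned.

\begin{lemma}[Tracing]\label{lem:trace}
Fix $\nxt$ and $\theta$, and run the booster on $\cD_\theta$. With probability at least $1-e^{-Q}$, every call that passes line~\ref{l:heavy} selects a name $u$ that is already held, computes a vector $a$ with $a_j\cos(2\pi\theta_{u,j})\ge-0.6$ for all $j$, and returns $h_{B,\nxt(u,a)}$.
\end{lemma}
\begin{proof}
Fix the seed of the booster, and fix a sequence of names $u_1,\dots,u_i$ with $i<Q$. Consider the next call that the booster would make if its first $i$ calls were answered by hypotheses $h_{B,u_1},\dots,h_{B,u_i}$, each $B$ being computed by line~1 from the corresponding call. This next call, and hence its sequence $S'$, is determined by the ids, the labels and the values of $h_{u_1},\dots,h_{u_i}$ on the $n$ examples. Condition on all of these. The examples remain independent. On a main example, the following functions are bounded by $2$ in absolute value and have the stated conditional means.
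\begin{enumerate}
\item[(a)] For $u\notin\{\circ,u_1,\dots,u_i\}$, the function $f(g_{|u|}-h_u)$ has mean $0$.
\item[(b)] Each $b_{u,j}$ has mean $e^{-2\pi^210^{-4}}\cos(2\pi\theta_{u,j})$.
\item[(c)] For $t\in[Q]$, let $A$ be the set of names of level $t$ among $u_1,\dots,u_i$. Then the function $\frac1{Q+1}\big(2fg_t+\sum_{u\in A}f(g_t-h_u)\big)$ has mean $\frac{2\beta}{Q+1}$.
\end{enumerate}
Item (c) holds because, by conjugacy of the Beta prior, the conditional mean of $fg_t$ is $(2\beta+\sum_{u\in A}fh_u)/(|A|+2)$.

Every id has weight at most $2\eta m/m'\le11\eta$ in $S'$. The same therefore holds for each example, and for all dummies together. The dummies move each average by at most $44\eta\le\beta/(8Q)$. By Hoeffding's inequality for weighted sums, the average over $S'$ of any one of these functions is within $\beta/(4Q)$ of the stated mean, except with probability
\[
2\exp\big(-\Omega(\beta^2/(Q^2\eta))\big)\le\exp\big(-\Omega(m^{1/20})\big).
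\]
There are $\exp(O(Q\ln Q+\ln m))$ choices of a sequence of names and a function, and $m^{1/20}\ge Q^2$. So with probability at least $1-e^{-Q}$ all these estimates hold.

Assume this, and argue by induction over the calls. By (a), a name that is not held has score at most $\beta/(4Q)\le\tau_3$. So the selected name $u$ is held. Each earlier call raised the highest held level by at most one, so $t=|u|+1\le Q$. By (b) and the guarantee of \textsc{Round}, we have $a_j\cos(2\pi\theta_{u,j})\ge-0.6$. By the choice of $u$, every name of level $t$ has score at most $\beta/(2Q)$. Hence (c) gives
\[
2\E_{S'}[fg_t]\ge2\beta-\frac{(Q+1)\beta}{4Q}-\frac\beta2\ge1.2\beta .
\]
Therefore $\E_{S'}[fh_{u'}]=\E_{S'}[fg_t]-\score(u')>\beta/2\ge\tau_4$, and the call returns $h_{B,u'}$.
\end{proof}

Suppose the conclusion of Lemma~\ref{lem:trace} holds. On points whose id lies in none of the returned sets $B$, the output $H$ is a fixed Boolean function $\widehat H$ of the coordinates $(h_u)_{u\ne\circ}$, and $\widehat H$ depends only on held names. Since $\cX$ contains every combination of coordinates, two runs with the same $H$ have the same $\widehat H$.

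\begin{lemma}[Depth]\label{lem:depth}
Let $T=\lfloor c_0/\gamma^2\rfloor$ for a small enough constant $c_0>0$. If $\er_{\cD_\theta}(H)\le\eps$, then $\widehat H$ depends on a name of level at least $T$.
\end{lemma}
\begin{proof}
On a main point, the two laws of $(1+g_t)/2$ given the label are $\mathrm{Beta}(1+\beta,1-\beta)$ and $\mathrm{Beta}(1-\beta,1+\beta)$. Their KL divergence is $2\beta(\Psi(1+\beta)-\Psi(1-\beta))=O(\beta^2)$, where $\Psi$ is the digamma function. By Pinsker's inequality, the two laws of $(g_t)_{t<T}$ are within total variation distance $1/4$. The same follows for $(h_u)_{|u|<T}$. So every function of these coordinates errs on a main point with probability at least $3/8$. The sets $B$ contain at most $Qm$ ids in total, so $H\ne\widehat H$ on a main point with probability at most $1/100$. But $H$ errs on a main point with probability at most $\eps/(4\eps)=1/4$.
\end{proof}

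\begin{lemma}[Simulation]\label{lem:sim}
Let $n'=\lceil8\eps n\rceil+m$ and $\sigma^2=10^{-4}/n'$. There is a player that reads at most $Q$ vectors and wins the path game with parameters $T,d,\sigma$ with probability at least $1-3\rho$.
\end{lemma}
\begin{proof}
First consider the following experiment. Choose $\nxt$ and $\theta$ uniformly, and run the booster twice on $\cD_\theta$ with a common seed. Each run takes its main points from its own list of $n'$ independent main points. By a Chernoff bound, a list is too short with probability at most $e^{-m/3}$. In each run, let $y_u$ be $\theta_u$ plus the average of the $n'$ noise vectors $\zeta_u$ in the list. Call the experiment \emph{clean} if:
\begin{itemize}
\item in both runs the list is long enough and the conclusion of Lemma~\ref{lem:trace} holds;
\item in both runs $y_u$ is within $0.01$ of $\theta_u$ in every coordinate, for every selected name $u$;
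\item $\nxt$ takes distinct values on the distinct arguments at which the two runs evaluate it.
\end{itemize}
The second item fails with probability $O(Q^5d\,e^{-m/2})$. There are at most $2Q$ evaluations of $\nxt$, so by revealing its entries one at a time, the third item fails with probability at most $2Q^2/Q^4$. Thus the experiment is clean with probability at least $1-1/Q\ge1-\rho$.

Give the root the empty \emph{address}. When $\nxt(u,a)$ is first returned in a run, give it the address of $u$ followed by $a$. In a clean experiment, distinct held names have distinct addresses, and a name held in both runs has the same address in both. By Lemma~\ref{lem:valid}, with probability at least $1-3\rho$ the experiment is clean and the two outputs are equal and have error at most $\eps$. Then, by Lemma~\ref{lem:depth}, there is a first name of level at least $T$ on which $\widehat H$ depends, and it is held in both runs. The first $T$ entries of its address form a leaf. In both runs, every step $(u,a)$ on the way to this leaf satisfies $a_j\cos(2\pi y_{u,j})\ge-0.6-0.07>-1/\sqrt2$.

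The player simulates one run and outputs this leaf. It takes $\nxt$ and the seed of the booster from the shared randomness. For addresses $v$ of length at least $T$ it creates $y_v$ itself, by adding private noise to a shared uniform $\theta_v$. It generates all coordinates of the examples privately, except the $b_u$. When \textsc{HardLearner} first needs $b_u$, the player reads $y_v$, where $v$ is the address of $u$. It draws private $\zeta^1,\dots,\zeta^{n'}\sim N(0,10^{-4}I_d)$, with average $\bar\zeta$, and gives the $i$th main point the value
\[
b_u=\cos\big(2\pi(y_v+\zeta^i-\bar\zeta)\big).
\]
If any step is undefined, the player outputs an arbitrary leaf.

The average $\bar\zeta$ is independent of the residuals $\zeta^i-\bar\zeta$ and has law $N(0,\sigma^2I_d)$. So the simulated values have the correct distribution for $\theta_u=\theta_v$. In the experiment, reveal $\theta_u$ and the noise only when a run first needs $b_u$. As long as no condition of cleanness has been violated, names and addresses correspond one to one, and the experiment and the two simulations reveal identically distributed values. Hence the player wins with probability at least $1-3\rho$.
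\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:sim} and Theorem~\ref{thm:path},
\[
\lceil8\eps n\rceil+m=\Omega\big(dT/\rho^2\big)\cdot\exp\big(\Omega(\ln^3T/\ln^2Q)\big).
\]
We have $dT=\Theta(m/\gamma^2)$, so for small $\gamma$ the term $m$ on the left can be absorbed.
\end{proof}

\section{A Matching Replicable Boosting Algorithm}\label{sec:upper}
We now prove Theorem~\ref{thm:upper}. It suffices to reach error $1/16$, because the top layer of \textsc{rMetaBoost} uses its bottom layer only through the guarantee in the next lemma.

\begin{lemma}[{\citealp[Section 2]{LMS}}]\label{lem:meta}
Let $\rho_0=\Theta(\rho/\ln(2/\eps))$ be small enough. Suppose that $\cA$ uses $n_0$ samples, is $\rho_0$-replicable, and has error at most $1/16$ with probability at least $1-\rho_0$ on every distribution. Then \textsc{rMetaBoost} with $\cA$ as its bottom layer is $\rho$-replicable and has error at most $\eps$ with probability at least $1-\rho$. It runs $\cA$ on subsets of its examples $O(\ln(2/\eps))$ times and uses $\tO(n_0/\eps+1/(\rho^2\eps))$ samples.
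\end{lemma}

\paragraph{Moves.}
We start from a smooth boosting scheme in the style of \citet{Servedio}. A \emph{move} is a hypothesis or the symbol $\Stop$, and a \emph{history} is a sequence of moves. Put $\lambda=\gamma/64$. For a history $v$ with hypotheses $h_1,\dots,h_t$, let
\[
\mu_v(x)=\min\Big(1,\big(1-\lambda f(x)\textstyle\sum_sh_s(x)\big)_+\Big),\qquad \bar\mu_v=\E_\cD[\mu_v],\qquad \cD_v=\mu_v\cD/\bar\mu_v .
\]
If $v$ contains $\Stop$, the only \emph{valid} next move is $\Stop$. Otherwise $\Stop$ is valid if $\bar\mu_v\le1/16$, and $h$ is valid if $\bar\mu_v\ge1/64$ and $\er_{\cD_v}(h)\le1/2-\gamma/2$.

The procedure $\textsc{Move}(v,r)$ uses a \emph{batch} of $O(m)$ examples, each with a uniform variable for rejection sampling. It returns $\Stop$ if $v$ contains $\Stop$, or if an estimate of $\bar\mu_v$ from the first $O(1)$ examples is at most $1/32$. Otherwise it draws $m+O(\gamma^{-2})$ examples from $\cD_v$ by rejection sampling and runs $\cW$ with seed $r$ on the first $m$. It returns the resulting hypothesis if its empirical error on the others is at most $1/2-3\gamma/4$. In all other cases, including when the batch runs out, it returns nothing. We choose the constants so that each of three events has probability at most $0.01$: the first estimate is off by $1/64$ or more; the batch runs out although $\bar\mu_v\ge1/64$; the empirical error is off by $\gamma/4$ or more.

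Let $P_{v,r}(y)$ be the probability that $\textsc{Move}(v,r)$ returns $y$. Our algorithm splits its sample $S$ into $N$ batches and computes the corresponding frequency $\widehat P_{v,r}(y)$. The same batches are used for all $v$ and $r$.

\paragraph{Particles.}
A \emph{particle} is a pair $(\ell,w)$ of a label and a positive weight. Particles of weight zero are dropped. The label is a list that records every choice that led to the particle, so it determines a history. For every possible label $\ell$, the shared randomness contains independent seeds $r_{\ell,1},\dots,r_{\ell,K}$ for $\cW$ and a unit-rate Poisson process $0<t_{\ell,1}<t_{\ell,2}<\cdots$. Define
\[
\varsigma(z)=\sqrt{2/L}\,\sin(\pi z/L)\,\ind\{0\le z\le L\},\qquad\omega(s)=\varsigma(\ln s)^2/s .
\]
We may assume $L\le2+\ln(1/\gamma)$, since a larger $L$ improves the claimed sample bound by only a constant factor. Let $T=2^J$ be the least power of two above $\lambda^{-2}$. For a large constant $C_0$ put
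\[
K=\lceil C_0(J\ln L+\ln(1/\rho))\rceil,\qquad N=\lceil C_0KTe^{40J/L^2}/\rho^2\rceil,\qquad M=\lceil32T/\rho\rceil .
\]

\begin{algorithm}[ht]
\caption{$\textsc{Grow}_j(\ell)$}\label{alg:grow}
\begin{algorithmic}[1]
\REQUIRE A label $\ell$ with history $v$.
\ENSURE Particles whose histories extend $v$ by $2^j$ moves.
\IF{$j=0$}
\STATE $z(i,y)\gets(\widehat P_{v,r_{\ell,i}}(y)-1/5)_+$ for all $i\in[K]$ and all moves $y$
\STATE \textbf{if} $z=0$ \textbf{then return} the particle $(\ell\cdot(0,\Stop),\,1)$\label{l:fallback}
\STATE \textbf{return} the particles $(\ell\cdot(i,y),\ z(i,y)^2/\|z\|_2^2)$
\ENDIF
\FOR{$(\ell_1,w_1)\in\textsc{Grow}_{j-1}(\ell)$}
\FOR{$(\ell_2,w_2)\in\textsc{Grow}_{j-1}(\ell_1)$}
\STATE output the particles $\big(\ell_2\cdot i,\ \omega(t_{\ell_2,i}/(w_1w_2))\big)$ for $i=1,2,\dots$\label{l:thin}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our algorithm \textsc{rTreeBoost} runs $\textsc{Grow}_J$ from $M$ distinct labels with empty history. It pools the particles, divides their weights by $M$, and selects one label by applying $\CS$ to the normalized weights. It returns the majority vote of the hypotheses in that label, or an arbitrary constant if the pool is empty.

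\subsection{Analysis of \textsc{rTreeBoost}}
We compare the algorithm with the \emph{ideal run}, which uses the same shared randomness but has $P$ in place of $\widehat P$. The ideal run does not depend on $S$. We first record the properties of moves and weights, then bound the distance between the two runs, and finally collect the guarantees.

\begin{lemma}[Moves]\label{lem:moves}
\textup{(a)} The majority vote of a history of $T$ valid moves has error at most $1/16$.
\textup{(b)} For all $v$ and $r$, every move $y$ with $P_{v,r}(y)>1/5$ is valid.
\textup{(c)} For every $v$, at least half of the seeds $r$ have a move $y$ with $P_{v,r}(y)\ge3/10$.
\end{lemma}
\begin{proof}
(a) Let $\Phi(z)=\int_z^\infty\min(1,(1-s)_+)\,ds$, whose derivative is $1$-Lipschitz. The potential $\E_\cD\Phi(\lambda f\sum_sh_s)$ is nonnegative and starts at $1/2$. A valid hypothesis has $\E_\cD[\mu_vfh]\ge\lambda$, so it lowers the potential by at least $\lambda^2-\lambda^2/2$. As $T>\lambda^{-2}$, the history contains $\Stop$. At the first $\Stop$ we have $\bar\mu_v\le1/16$, and $\mu_v=1$ wherever the vote errs.

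(b) An invalid move is returned only if one of the two estimates is off.

(c) The probability of $\Stop$ does not depend on $r$. If it is below $3/10$, then $\bar\mu_v\ge1/64$. By Markov's inequality, for at least $80\%$ of the seeds, both the disagreement probability and the failure probability of $\cW$ on $\cD_v$ are at most $0.1$. For such a seed one hypothesis has probability at least $0.9$, and it has error at most $1/2-\gamma$. \textsc{Move} returns it with probability at least $0.7\cdot0.88$.
\end{proof}

Line~\ref{l:thin} \emph{thins} a particle of weight $w$ into particles of weights $\omega(t_i/w)\le1$. Their expected number is at most $e^Lw$. Their total weight has mean $\int\omega(t/w)\,dt=w$ and variance $\int\omega(t/w)^2dt\le w$. Moreover, for $w,\hat w>0$,
\[
\int_0^\infty\!\sqrt{\omega(t/w)\,\omega(t/\hat w)}\,dt=\sqrt{w\hat w}\int\varsigma(z-\ln w)\,\varsigma(z-\ln\hat w)\,dz\ge\sqrt{w\hat w}\Big(1-\frac{\pi^2}{2L^2}\ln^2\frac w{\hat w}\Big),
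\]
because $\|\varsigma\|_2=1$ and $\|\varsigma'\|_2=\pi/L$. Since $\sqrt{w\hat w}\ln^2(w/\hat w)\le4(\sqrt w-\sqrt{\hat w})^2$, we get
\begin{equation}\label{eq:thin}
\E\sum_i\Big(\sqrt{\omega(t_i/w)}-\sqrt{\omega(t_i/\hat w)}\Big)^2\le\Gamma\,\big(\sqrt w-\sqrt{\hat w}\big)^2,\qquad\Gamma=1+\frac{4\pi^2}{L^2}.
\end{equation}
This also holds when one of the particles is absent, which we treat as weight zero.

\begin{lemma}[Weights]\label{lem:weights}
In the ideal run, and in the real run for every fixed $S$, the total weight returned by $\textsc{Grow}_j(\ell)$ has mean $1$ and variance at most $2^j-1$. The expected number of invocations of $\textsc{Grow}_0$ is at most $5K(1+e^L)^j$. In the ideal run, the expected weight of the particles to which $\textsc{Grow}_j(\ell)$ has added an invalid move is at most $2^{j-K}$.
\end{lemma}
\begin{proof}
For $j=0$ there are at most $4K$ particles and their total weight is $1$. By Lemma~\ref{lem:moves}, an invalid move in the ideal run can only come from line~\ref{l:fallback}, which has probability at most $2^{-K}$. For $j\ge1$, the first recursive call, the inner recursive calls and the thinnings use disjoint parts of the shared randomness. So the mean stays $1$, and the bound on the expected invalid weight doubles. All weights are at most $1$, so a variance bound $V$ becomes $V+V+1$. Finally, $\textsc{Grow}_j$ returns at most $e^L$ particles in expectation for $j\ge1$. Thus the number of invocations grows by a factor of at most $1+4K$ at the first level and $1+e^L$ at each later one.
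\end{proof}

Let $w$ and $\hat w$ be the weights returned by $\textsc{Grow}_j(\ell)$ in the ideal and the real run, as vectors indexed by labels. Define $\Delta_j(\ell)=\E\|\sqrt w-\sqrt{\hat w}\|_2^2\in[0,2]$, where the expectation is over the shared randomness only. It is a function of $S$.

\begin{lemma}[Distance]\label{lem:dist}
For every label $\ell$, we have $\E_S[\Delta_J(\ell)]\le(\rho/64)^2$.
\end{lemma}
\begin{proof}
Put $\alpha_j=(2e^{40/L^2})^j\cdot6400K/N$, $X_j(\ell)=(\Delta_j(\ell)-\alpha_j)_+$ and $\beta_j=\sup_\ell\E_S[X_j(\ell)]$.

Let $j=0$. For each seed, $\E\|\widehat P-P\|_2\le N^{-1/2}$. By McDiarmid's inequality, $\|\widehat P-P\|_2^2\le4K/N$ except with probability $e^{-K}$. Except with probability $e^{-K/8}$, at least $K/4$ seeds are as in Lemma~\ref{lem:moves}(c). If all these events hold, the ideal and real vectors $z,\hat z$ satisfy $\|z\|^2\ge K/400$ and $\|z-\hat z\|^2\le4K^2/N$. Then $\|\sqrt w-\sqrt{\hat w}\|^2\le4\|z-\hat z\|^2/\|z\|^2\le\alpha_0$. Hence $\beta_0\le2(Ke^{-K}+e^{-K/8})$.

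For the step, let $w,\hat w$ be the weights from the first recursive call in $\textsc{Grow}_{j+1}(\ell)$. Expected total weights are $1$, so an expected squared distance equals $2$ minus twice the expected inner product. Applying this before thinning, and then \eqref{eq:thin}, gives
\[
\Delta_{j+1}(\ell)\le\Gamma\Big(\Delta_j(\ell)+\E\sum_{\ell_1}\sqrt{w_{\ell_1}\hat w_{\ell_1}}\,\Delta_j(\ell_1)\Big).
\]
Both $\hat w$ and $\Delta_j(\ell_1)$ depend on $S$. To separate them, we use $\Delta_j\le\alpha_j+X_j$, $X_j\le2$, $\E\sum\sqrt{w\hat w}\le1$ and $\sqrt{w\hat w}\le(1+L^2)w+(\sqrt w-\sqrt{\hat w})^2/(4L^2)$. This yields
\[
\Delta_{j+1}(\ell)\le\Gamma\Big(\big(1+\tfrac1{2L^2}\big)\big(\alpha_j+X_j(\ell)\big)+\alpha_j+(1+L^2)\,\E\sum_{\ell_1}w_{\ell_1}X_j(\ell_1)\Big).
\]
The terms with $\alpha_j$ sum to at most $\alpha_{j+1}$. The ideal weights do not depend on $S$, so $\beta_{j+1}\le\Gamma(3+L^2)\beta_j\le20L^2\beta_j$. Thus $\E_S[\Delta_J(\ell)]\le\alpha_J+(20L^2)^J\beta_0$, which is at most $(\rho/64)^2$ for large $C_0$.
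\end{proof}

Each invocation of $\textsc{Grow}_0$ makes at most $KN$ calls. We abort \textsc{rTreeBoost} if it is about to exceed $(8/\rho)\cdot5K^2NM(1+e^L)^J$ calls. By Lemma~\ref{lem:weights} and Markov's inequality, this happens with probability at most $\rho/8$.

\begin{lemma}[Replicability and correctness]\label{lem:tree}
\textsc{rTreeBoost} is a $(1/16,\rho)$-booster.
\end{lemma}
\begin{proof}
Let $w,\hat w$ be the pooled weights in the ideal and the real run. By Chebyshev's inequality, $\|w\|_1<1/2$ with probability at most $4T/M\le\rho/8$. Otherwise, by Lemma~\ref{lem:cs}, the two runs select different labels with probability at most $4\|w-\hat w\|_1$. By Cauchy--Schwarz and Lemma~\ref{lem:dist}, $\E\|w-\hat w\|_1\le2\cdot\rho/64$. Counting aborts as well, with probability at least $1-3\rho/8$ we have $\|w\|_1\ge1/2$ and the real run selects the ideal label. Two real runs with the same seed have the same ideal run, which proves replicability. The probability that $\|w\|_1\ge1/2$ and the ideal label contains an invalid move is at most $2T2^{-K}\le\rho/8$. Correctness now follows from Lemma~\ref{lem:moves}(a).
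\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $T=\Theta(\gamma^{-2})$. So \textsc{rTreeBoost} uses $O(mN)=\tO(m\rho^{-2}\gamma^{-2-O(1/L^2)})$ samples and $\tO(\gamma^{-O(L)}\rho^{-4})$ calls. Apply Lemma~\ref{lem:tree} with parameter $\rho_0$, and then Lemma~\ref{lem:meta}. Both layers use only labels and values of hypotheses, so the result is a booster in the sense of Definition~\ref{def:booster}.
\end{proof}

\section{The Path Game}\label{sec:path}
It remains to prove Theorem~\ref{thm:path}. We reduce it to an inequality for densities, which we then prove by induction over time scales. Apart from the parameters of the game, notation in this section is independent of the previous ones.

\subsection{Flat densities}
A \emph{stage} is a space $\{-1,1\}^d\times\T^{d'}$ with $d'\ge d$, equipped with counting measure times Lebesgue measure. Different stages may have different $d'$. A point $(a,y)$ of a stage is \emph{legal} if $a_j\cos(2\pi y_j)\ge-1/\sqrt2$ for all $j\le d$. For a probability density $p$ on a product of $T$ stages, let $p_t$ be the marginal density of the first $t$ stages, with $p_0=1$. We call $p$ \emph{$(R,\delta)$-flat} if, with probability at least $1-\delta$ over $x\sim p$, all stages of $x$ are legal and
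\[
\max_{0\le t\le T}\ln p_t(x)-\min_{0\le t\le T}\ln p_t(x)\le R .
\]
The \emph{energy} of $p$ is $\cE(p)=\|\nabla\sqrt p\|^2$, a quarter of its Fisher information. Gradients and the Laplacian $\Delta$ act on the torus coordinates, and $\|\cdot\|$ is the $L^2$ norm.

\begin{theorem}[Flatness costs energy]\label{thm:flat}
There is a constant $c>0$ such that for $T\ge1/c$ and $R\ge\ln T$, every smooth positive $(R,0.9)$-flat density on $T$ stages has $\cE(p)\ge c\,dT\exp(c\ln^3T/R^2)$.
\end{theorem}

We will twice use that flatness survives small perturbations.

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $p$ be $(R,\delta)$-flat, and let $\tphi\ge0$ satisfy $\|\sqrt p-\tphi\|\le\kappa<1$. Then $\tilde p=\tphi^2/\|\tphi\|^2$ is $(R+2,\delta+4\kappa)$-flat.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\TV(p,\tilde p)\le(1-\langle\sqrt p,\sqrt{\tilde p}\rangle^2)^{1/2}$. This is the distance from $\sqrt p$ to the line spanned by $\tphi$, so it is at most $\kappa$. Let $A$ be the event that $\tilde p_t>2p_t$ for some $t$. Splitting by the first such $t$ gives $\tilde p(A)\ge2p(A)$, so $\tilde p(A)\le2\kappa$. Likewise the event $A'$ that $\tilde p_t<p_t/2$ for some $t$ has $\tilde p(A')\le p(A')/2$, so $\tilde p(A')\le\kappa$. Outside $A\cup A'$, the range of $\ln\tilde p_t$ exceeds that of $\ln p_t$ by at most $2\ln2$. Finally, the event in the definition of flatness of $p$ has $\tilde p$-probability at least $1-\delta-\kappa$.
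\end{proof}

\begin{restated}
\pathstatement
\end{restated}
\begin{proof}
Fix the shared randomness so that the winning probability is still at least $1-\rho$. Let the player also read the vectors on the path to its output, for at most $2Q$ reads in all. Let $P(y)$ be the leaf that is legal for $y$ and is output with probability more than $1/2$, or $\bot$ if there is none. Given $y$ and $y'$, the player wins with probability at most $1/2$ unless $P(y)=P(y')\ne\bot$. So this event has probability at least $1-2\rho$.

We can write $y'=y+z$, where $y$ is uniform and $z\sim N(0,2\sigma^2I)$ is independent of $y$. Every pair $(y+iz,y+(i+1)z)$ has the law of $(y,y')$. For $K=\lfloor1/(50\rho)\rfloor$, a union bound gives $\p[P(y)=P(y+Kz)\ne\bot]\ge0.96$.

Let $\psi(\ell,y)=\ind\{P(y)=\ell\}$ for leaves $\ell$, and let $\tilde\psi$ be its convolution in $y$ with $N(0,K^2\sigma^2I)$. The last bound says $\|\tilde\psi\|^2\ge0.96$, while $\|\psi\|^2\le1$. The convolution multiplies an eigenfunction of $-\Delta$ with eigenvalue $\lambda$ by $e^{-K^2\sigma^2\lambda/2}\in[0,1]$. Therefore $\|\psi\|^2\ge0.96$ and
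\begin{equation}\label{eq:heat}
\|\psi-\tilde\psi\|^2\le\|\psi\|^2-\|\tilde\psi\|^2\le0.04\|\psi\|^2,\qquad\|\nabla\tilde\psi\|^2\le\frac1{eK^2\sigma^2}.
\end{equation}

We view a pair $(\ell,y)$ as a point in a product of $T$ stages. Let $\ell=(a_1,\dots,a_T)$ and $v_t=(a_1,\dots,a_t)$. Stage $t$ consists of $a_t$, then $y_{v_{t-1}}$, and then, in a fixed order, all vectors in the subtrees of the siblings of $v_t$. For each $\ell$ this only permutes the coordinates of $y$. The first $t$ stages specify $v_t$ and the input outside the subtree of $v_t$.

We claim that $p=\psi^2/\|\psi\|^2$ is flat. All points in its support are legal. The value $\|\psi\|^2p_t$ is the conditional probability that $P(y)$ lies in the subtree of $v_t$, given the input outside this subtree. Hence $p_t\le2$. For $t<T$, call a node of depth $t$ \emph{active} if the player reads a vector in its subtree with probability more than $1/2$. This depends only on the input outside the subtree, and $p_t>0$ implies that $v_t$ is active. For each $y$ at most $4Q$ nodes of depth $t$ are active. So $\{p_t>0\}$ has measure at most $4Q$, which is also true for $t=T$. It follows that under $p$ the event $p_t<1/(400QT)$ has probability at most $1/(100T)$. Thus $p$ is $(\ln(800QT),0.01)$-flat.

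Apply Lemma~\ref{lem:perturb} to $\tilde\psi/\|\psi\|$ plus a tiny positive constant, with $\kappa=0.21$. By \eqref{eq:heat}, this gives a smooth positive $(3\ln Q,0.9)$-flat density with energy at most $1/(K\sigma)^2\le10^4\rho^2/\sigma^2$. Theorem~\ref{thm:flat} finishes the proof.
\end{proof}

\subsection{Induction over scales}
From now on all densities are smooth and positive, and expectations are over $x\sim p$. We need three elementary facts.

First, an $(R,1/16)$-flat density $\phi^2$ on a single stage has
\begin{equation}\label{eq:base}
\cE(\phi^2)\ge d/4 .
\end{equation}
Indeed, fix all coordinates except $y_j$, where $j\le d$. The illegal values of $y_j$ form an arc of length $1/4$. For any two values $s,s'$ we have $\phi(s)^2\le2\phi(s')^2+2\int_\T(\partial_j\phi)^2$. Average over $s\in\T$ and over $s'$ in the arc, and integrate over the other coordinates. This gives $1\le8/16+2\|\partial_j\phi\|^2$.

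Second, cut the stages into consecutive \emph{blocks}, and let $\cF_i$ be generated by the first $i$ blocks. Let $q_i$ be the conditional density of block $i$ given $\cF_{i-1}$, and let $e_i=\cE(q_i)$, which is $\cF_{i-1}$-measurable. Write $\nabla_i$ for the gradient in block $i$, and put $s_i=\frac12\nabla_i\ln p$ and $o_i=\frac12\nabla_i\ln q_i$. Differentiating under the integral gives
\begin{equation}\label{eq:score}
\tfrac12\nabla_i\ln p_t=\E[s_i\mid\text{first $t$ stages}]\qquad\text{if block $i$ lies within the first $t$ stages.}
\end{equation}
In particular $o_i=\E[s_i\mid\cF_i]$, and so
\begin{equation}\label{eq:chain}
\cE(p)=\sum_i\E|s_i|^2=\sum_i\E[e_i]+\sum_i\E|s_i-o_i|^2 .
\end{equation}

Third, let $A_i\in\cF_i$ be events, and let $\iota$ be the first $i$ for which $A_i$ occurs, or $\infty$. Then $\E\sum_{i\le\iota}\p[A_i\mid\cF_{i-1}]=\p[\iota<\infty]$. Hence, for $z>0$,
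\begin{equation}\label{eq:count}
\E\,\#\{i\le\iota:\p[A_i\mid\cF_{i-1}]\ge z\}\le\p[\iota<\infty]/z .
\end{equation}

For an interval $I$ consisting of stages $t_1+1,\dots,t_2$, consider the maximum and the minimum of $\ln p_t$ over $t_1\le t\le t_2$. Let $\rg(I)$ be their difference and $\md(I)$ their average. A block \emph{fails} if it has an illegal stage or its range exceeds $R$. The marginals of $q_i$ are $p_t/p_{t_1}$. So $q_i$ is $(R,\delta)$-flat exactly when block $i$ fails with conditional probability at most $\delta$.

Let $c_1$ be a small constant, fixed at the end of Section~\ref{sec:step}. For a parameter $D$ put
\[
w=\lceil6\ln D\rceil,\qquad b=5^w,\qquad k=b^2,\qquad\delta=\frac{c_1w}{D^2},\qquad\alpha=\frac{600\,\delta}{wD}.
\]
We always take $D$ larger than a constant depending on $c_1$. Then $\delta$ is as small as we wish, $w\delta\le1$, $4\alpha\le\delta$ and $b\ge\delta^{-4}$.

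\begin{lemma}[Growth of energy]\label{lem:ind}
For all $j\ge0$ and all real $R$, every $(R,\delta)$-flat density on $k^j$ stages has energy at least $F_j(R)=\frac d4k^j\exp(j\delta-\alpha R)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:flat} from Lemma~\ref{lem:ind}]
Let $D=C_1R/\ln T$ for a large constant $C_1\ge8400$. Suppose first that $k\le T^{1/4}$, and let $j$ be largest with $k^{j+1}\le T$. Then $j\ge\ln T/(2\ln k)\ge\ln T/(7w)$. Cut the stages into $K=\lfloor T/k^j\rfloor\ge k$ blocks of length $k^j$ and a remainder. With probability at least $0.1$ no block fails. By \eqref{eq:count}, the expected number of $i\le K$ for which $q_i$ is $(R,\delta)$-flat is at least $0.1K-1/\delta\ge K/20$. By \eqref{eq:chain}, $\cE(p)\ge\frac{dT}{160}\exp(j\delta-\alpha R)$, and
\[
j\delta-\alpha R\ge\frac{c_1\ln T}{D^2}\Big(\frac17-\frac{600}{C_1}\Big)\ge\frac{c_1}{14C_1^2}\cdot\frac{\ln^3T}{R^2}.
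\]
If $k>T^{1/4}$, then $D=T^{\Omega(1)}$, so $\ln^3T/R^2=O(1)$. The same argument with blocks of one stage and \eqref{eq:base} gives $\cE(p)\ge(0.1T-16)d/4$, which suffices.
\end{proof}

\subsection{The inductive step}\label{sec:step}
We now prove Lemma~\ref{lem:ind}. It is vacuous for $R<0$, and the case $j=0$ follows from \eqref{eq:base}. Assume it for $j$. Let $p$ be $(R,\delta)$-flat on $k^{j+1}$ stages, put $F=F_j(R)$, and suppose for contradiction that $\cE(p)<e^\delta kF$. Constants in $O(\cdot)$ are absolute and do not depend on $c_1$.

Cut the stages into $k$ blocks of length $k^j$, and the blocks into $b$ consecutive \emph{groups} of $b$ blocks. Call block $i$ \emph{safe} if $q_i$ is $(R,\delta/2)$-flat. Some block fails with probability at most $\delta$. By \eqref{eq:count}, the expected number of unsafe blocks is therefore at most $2+\delta k\le2\delta k$. A safe block has $e_i\ge F$, and every block has $|e_i-F|\le e_i-F+2F$. So \eqref{eq:chain} gives
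\begin{equation}\label{eq:slack}
\sum_i\E|e_i-F|+\sum_i\E|s_i-o_i|^2\le(e^\delta-1+4\delta)kF\le6\delta kF .
\end{equation}
Thus almost every block has almost the least possible energy, and later blocks hardly react to earlier ones. We draw two consequences and show that they are incompatible.

Arrange the groups as the leaves of a complete $5$-ary tree of depth $w$. We identify a node with its set of blocks. The weights $\nu(I)=|I|/(wk)$ form a probability distribution on the inner nodes. For an inner node $I$ with children $I_1,\dots,I_5$ put
\[
Y_I=2\md(I_3)-\md(I_1)-\md(I_5).
\]

\begin{lemma}[Midpoints are close]\label{lem:mid}
$\E\,\nu(\{I:|Y_I|\le20D\})\ge1/2$.
\end{lemma}
\begin{proof}
Call an interval \emph{wide} if its range exceeds $R-wD$. Call block $i$ \emph{narrow} if $q_i$ is $(R-wD,\delta)$-flat. By the induction hypothesis a narrow block has $e_i\ge e^{\alpha wD}F\ge(1+600\delta)F$. By \eqref{eq:slack}, the expected number of narrow blocks is at most $k/100$. A block that is safe and not narrow is wide with conditional probability at least $\delta/2$. A group with a wide block is wide. Applying \eqref{eq:count} within each group, the expected fraction of groups that are not wide is at most $0.01+2\delta+2/(\delta b)\le0.02$. If a node is not wide, then none of its groups is. So the nodes with a child that is not wide have expected $\nu$-measure at most $0.1$.

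For subintervals $A,A'$ of $I$ we have $\rg(I)\ge|\md(A)-\md(A')|+\frac12(\rg(A)+\rg(A'))$. Put $\bar r(I)=\max(\rg(I),R-wD)$. If all children of $I$ are wide, it follows that
\[
|Y_I|\le\sum_{l=1}^5\big(\bar r(I)-\bar r(I_l)\big).
\]
The right side is nonnegative for every $I$. Its $\nu$-average telescopes to $5/w$ times the difference between $\bar r$ at the root and the average of $\bar r$ over the groups. With probability at least $1-\delta$ the root has range at most $R$, and then this average is at most $5D$. By Markov's inequality, the right side then exceeds $20D$ on a set of $\nu$-measure at most $1/4$. Finally, $1-0.1-\delta-1/4\ge1/2$.
\end{proof}

The second consequence is that each $o_i$ has a well-behaved approximation. Put $\phi_i=\sqrt{q_i}$ and $\tau=\delta^2/(64F)$. Call block $i$ \emph{regular} if it is safe and $e_i\le2F$. For a regular block let $\tphi_i=(1-\tau\Delta)^{-1}\phi_i$, which is smooth and positive. For other blocks let $\tphi_i=0$. Here all operators and norms act on block $i$, with the earlier blocks fixed. Define the $\cF_i$-measurable variables
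\[
u_i=\nabla\tphi_i/\phi_i,\qquad\Lambda_i=-\Delta\tphi_i/\phi_i .
\]

\begin{lemma}[Test fields]\label{lem:fields}
Each of the following is $O(\delta kF)$, where $G$ ranges over the groups:
\[
\sum_i\E|u_i-o_i|^2,\qquad\sum_G\E\Big|\sum_{i\in G}(|u_i|^2-F)\Big|,\qquad\sum_G\E\Big|\sum_{i\in G}(\Lambda_i-F)\Big| .
\]
\end{lemma}
\begin{proof}
Write $\E_{i-1}$ for expectation given $\cF_{i-1}$. For a regular block, $\phi_i=\tphi_i-\tau\Delta\tphi_i$. Expanding $\|\nabla\phi_i\|^2$ gives
\begin{equation}\label{eq:excess}
x_i:=e_i-\|\nabla\tphi_i\|^2=2\tau\|\Delta\tphi_i\|^2+\|\nabla(\phi_i-\tphi_i)\|^2 ,
\end{equation}
and this identity is trivial for other blocks. In all cases $\|\Delta\tphi_i\|^2\le F/\tau$. For a regular block we get $\|\phi_i-\tphi_i\|=\tau\|\Delta\tphi_i\|\le\delta/8$. By Lemma~\ref{lem:perturb}, the density $\tphi_i^2/\|\tphi_i\|^2$ is $(R+2,\delta)$-flat. The induction hypothesis then gives
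\[
\|\nabla\tphi_i\|^2\ge(1-\delta/8)^2e^{-2\alpha}F\ge(1-\delta)F .
\]
Hence every block has $x_i\le2|e_i-F|+\delta F+F\,\ind\{i\text{ is unsafe}\}$, and $\sum_i\E[x_i]=O(\delta kF)$ by \eqref{eq:slack}. The first claim follows, since $\E_{i-1}|u_i-o_i|^2=\|\nabla(\phi_i-\tphi_i)\|^2\le x_i$.

For the other claims we use an inequality of \citet{LV}: every smooth positive $\varphi$ on a torus has $\big\||\nabla\varphi|^2/\varphi\big\|\le3\|\Delta\varphi\|$. To see this, integrate by parts to get
\[
\int\frac{|\nabla\varphi|^4}{\varphi^2}=\int\frac{|\nabla\varphi|^2\Delta\varphi+2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)}{\varphi},
\]
and use Cauchy--Schwarz together with $\|\nabla^2\varphi\|=\|\Delta\varphi\|$.

Let $v_i=|u_i|^2\ind\{\tphi_i\le2\phi_i\}$. Where $\tphi_i>2\phi_i$ we have $\tphi_i\le2(\tphi_i-\phi_i)$. For a regular block, the inequality therefore gives
\begin{align*}
\E_{i-1}[v_i^2]&\le4\int|\nabla\tphi_i|^4/\tphi_i^2\le36\|\Delta\tphi_i\|^2,\\
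\E_{i-1}\big[|u_i|^2-v_i\big]&=\int_{\tphi_i>2\phi_i}|\nabla\tphi_i|^2\le3\|\Delta\tphi_i\|\cdot2\|\tphi_i-\phi_i\|\le3x_i .
\end{align*}
The resulting bounds hold trivially for other blocks. We also have
\[
\E_{i-1}|u_i|^2=e_i-x_i,\qquad\E_{i-1}[\Lambda_i]=e_i-x_i+\tau\|\Delta\tphi_i\|^2,\qquad\E_{i-1}[\Lambda_i^2]=\|\Delta\tphi_i\|^2 .
\]
So both $\xi_i=v_i$ and $\xi_i=\Lambda_i$ satisfy $|\E_{i-1}\xi_i-F|\le|e_i-F|+4x_i$ and $\E_{i-1}[\xi_i^2]=O(F^2/\delta^2)$. The martingale differences $\xi_i-\E_{i-1}\xi_i$ are orthogonal. Using $b\ge\delta^{-4}$, we obtain
\[
\sum_G\E\Big|\sum_{i\in G}(\xi_i-F)\Big|\le O(\delta kF)+b\cdot O(\sqrt b\,F/\delta)=O(\delta kF).
\]
Replacing $v_i$ by $|u_i|^2$ adds at most $3\sum_i\E[x_i]$.
\end{proof}

\begin{proof}[End of the proof of Lemma~\ref{lem:ind}]
Let $g(z)=\tanh(z/(20D))$. Then $|g|\le1$ and $0\le g'\le1/(20D)$, and $g'\ge1/(50D)$ on $[-20D,20D]$. For a node $A$ put $\partial_A=\sum_{i\in A}u_i\cdot\nabla_i$ and $U_A=\sum_{i\in A}|u_i|^2$. We estimate the following sum over inner nodes in two ways:
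\[
\Xi=\sum_I\E\big[(\partial_{I_2}-\partial_{I_4})\,g(Y_I)\big].
\]

\emph{Lower bound.} If $t$ is at or before the start of $A$, then $\partial_A\ln p_t=0$. If $t$ is at or after the end of $A$, then \eqref{eq:score} and Cauchy--Schwarz give $|\partial_A\ln p_t-2U_A|\le2\sqrt{U_A}\,Z_A$, where
\[
Z_A^2=\max_t\sum_{i\in A}\big|\E[s_i-u_i\mid\text{first $t$ stages}]\big|^2 .
\]
By Doob's inequality, $\E[Z_A^2]\le4\sum_{i\in A}\E|s_i-u_i|^2$. A midpoint is a Lipschitz function. Almost everywhere, its gradient is the average of $\nabla\ln p_t$ at a maximizing and a minimizing time. Now $I_2$ comes after $I_1$ and before $I_3$ and $I_5$, while $I_4$ comes after $I_1$ and $I_3$ and before $I_5$. Hence
\[
(\partial_{I_2}-\partial_{I_4})Y_I\ge\sum_{A\in\{I_2,I_4\}}\big(2U_A-6\sqrt{U_A}\,Z_A\big)\ge\sum_{A\in\{I_2,I_4\}}\big(U_A-9Z_A^2\big).
\]
By \eqref{eq:slack} and Lemma~\ref{lem:fields}, the sum of $\E\big|U_A-|A|F\big|+9\E[Z_A^2]$ over the nodes $A$ of any one depth is $O(\delta kF)$. Together with Lemma~\ref{lem:mid}, this gives
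\begin{equation}\label{eq:low}
\Xi\ge\frac{2F}5\sum_I|I|\,\E[g'(Y_I)]-O\Big(\frac{w\delta kF}D\Big)\ge\frac{wkF}D\Big(\frac1{250}-O(\delta)\Big)\ge\frac{wkF}{500D}.
\end{equation}

\emph{Upper bound.} The divergence in block $i$ of $pu_i=(p/\phi_i)\nabla\tphi_i$ is $p\,(-\Lambda_i+u_i\cdot(2s_i-o_i))$. Put $z_i=2s_i-o_i-u_i$. By \eqref{eq:slack} and Lemma~\ref{lem:fields}, $\sum_i\E|z_i|^2=O(\delta kF)$. Integration by parts gives
\[
\Xi=\E\sum_i\chi_i\big(\Lambda_i-|u_i|^2-u_i\cdot z_i\big),\qquad\chi_i=\sum_Ig(Y_I)\big(\ind\{i\in I_2\}-\ind\{i\in I_4\}\big).
\]
The coefficients $\chi_i$ are constant on groups and satisfy $|\chi_i|\le w$. By Lemma~\ref{lem:fields}, the terms $\Lambda_i-|u_i|^2$ therefore contribute $O(w\delta kF)$. The vectors $\ind_{I_2}-\ind_{I_4}\in\mathbb{R}^k$ are pairwise orthogonal, so $\sum_i\chi_i^2\le wk$ always holds. By Lemma~\ref{lem:fields} again,
\[
\E\sum_i\chi_i^2|u_i|^2\le wkF+O(w^2\delta kF)=O(wkF).
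\]
Cauchy--Schwarz bounds the contribution of the terms $u_i\cdot z_i$ by $O(\sqrt{w\delta}\,kF)$. As $w\delta\le1$, we conclude that
\[
\Xi\le O\big(\sqrt{w\delta}\,kF\big)=O(\sqrt{c_1})\cdot\frac{wkF}D .
\]
For a small enough constant $c_1$ this contradicts \eqref{eq:low}. Hence $\cE(p)\ge e^\delta kF=F_{j+1}(R)$.
\end{proof}

\end{document}
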